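# $H$-theorems and arbitrary dynamics in Boltzmann-like and game dynamical models for behavioral changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Helbing's Boltzmann-like equations describe behavioral changes by spontaneous transitions and by imitative, avoidance and compromising pair interactions. Here, all combinations of these four processes are classified for constant rates. Avoidance combined with either imitation or spontaneous transitions obeys a generalized $H$-theorem, whatever the rates. Compromising processes are universal, and so is imitation combined with spontaneous transitions: with sufficiently many strategies, they approximate any smooth flow on a compact manifold as the motion on a locally attracting invariant manifold.

A second alternative is proved for the game dynamical equations with a symmetric payoff matrix, i.e., for the classical selection-mutation equations. They are known to be gradient systems if the mutation rates depend only on the new strategy. For every other *prescribed* set of mutation rates, a given flow can be approximated in the above sense by choosing the payoffs alone, provided that sufficiently many strategies can arise by mutation. The required number does not depend on the rates. For a chaotic invariant set, four strategies are necessary and sufficient. This last statement uses a published computer-assisted result.

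## 1 Introduction

Helbing [1] derived Boltzmann-like equations for the distribution of behavioral strategies from a master equation, which they approximate over finite times in large populations [2]. He distinguished *imitative*, *avoidance* and *compromising* processes, and obtained the *game dynamical equations* from success-dependent imitation. He also observed that social interactions need not satisfy the balance condition behind the $H$-theorem, and found numerical evidence of chaos for nine strategies. This raises the question of which behavioral mechanisms impose a law on the collective behavior, and which impose none.

Several cases are known to be orderly. Imitation with constant rates gives zero-sum replicator dynamics [3], which is stabilized by mutation rates that depend only on the new strategy [4]. Spontaneous transitions and avoidance form a monotone compartmental system [5]. On the other hand, very general dynamics occur in competitive systems with arbitrary nonlinearities [6], in unrestricted bimolecular kinetics (an idea going back to Korzukhin, see [7]), and in replicator equations with unrestricted payoffs [8].

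For *symmetric* payoffs, as in Helbing's model of conventions, the game dynamical equations are the one-locus selection-mutation equations of population genetics. Hofbauer [9] showed that they are gradient systems if the mutation rates depend only on the new strategy. Akin [10] showed that for any other rates some payoff matrix produces a Hopf bifurcation, and stable cycles were found in [9]. Chaos under constant selection has recently been reported for models with several loci, and is described there as the first example of its kind [11].

In the following, both settings are classified. For constant rates, the main new points are an $H$-theorem for imitation with avoidance and the universality of imitation with spontaneous transitions (Theorem 1). For the game dynamical equations, Akin's cycles are extended to arbitrary dynamics, if sufficiently many strategies can arise by mutation (Theorem 2), and to chaos as soon as there are four strategies (Theorem 3).

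## 2 Behavioral changes with constant rates

Let $P=(P_1,\dots,P_S)$ be the strategy distribution, a point of the probability simplex $\Delta$. Without compromising processes, the Boltzmann-like equations read

$$
\dot P_i=\sum_{j\ne i}(m_{ij}P_j-m_{ji}P_i)+P_i\sum_jB_{ij}P_j+\sum_{j\ne i}(a_{ij}P_j^2-a_{ji}P_i^2). \tag{1}
$$

The four processes enter as follows.

- *Spontaneous transitions* $j\to i$ have rates $m_{ij}\ge0$.
- *Imitative processes* $i,j\to i,i$ give an arbitrary antisymmetric matrix $B$.
- *Avoidance processes* make one or both of two individuals with the same strategy leave it. They give arbitrary coefficients $a_{ij}\ge0$.
- *Compromising processes* make one or both of two individuals with different strategies adopt a strategy that neither had. We shall only need $i,j\to i,l$ with distinct $i,j,l$. At rate $w$, this adds to (1) a flow $wP_iP_j$ from $j$ to $l$.

The remaining interactions listed in [1] either leave $P$ unchanged or act like compromising processes.

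An equation obeys a *generalized $H$-theorem* if some continuous convex function $H:\Delta\to[0,\infty]$ never increases along solutions, is finite in the interior, and vanishes at exactly one point $P^*$. This point is then stationary and Lyapunov stable.

Moreover, $P^*$ belongs to every attractor, i.e., to every nonempty compact invariant set that attracts the solutions starting nearby. To see this, let $P$ minimize $H$ on an attractor. Since nearby solutions approach the attractor, $P$ is a local minimum of $H$ on $\Delta$, with a finite value. Convexity gives $P=P^*$. Two competing stable conventions are therefore impossible, and so is an attracting cycle.

To describe the opposite situation, let a *target* consist of a compact smooth manifold $\mathcal M$ without boundary, a smooth vector field $V$ on it, an integer $r\ge1$, and an accuracy $\varepsilon>0$. A smooth vector field $F$ *reproduces* the target if there are a $C^{r+1}$ embedding $\Phi$ of $\mathcal M$ and a constant $\tau>0$ such that

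- $\Phi(\mathcal M)$ is an invariant manifold of $F$ that is $(r+1)$-normally hyperbolic [12], with all normal directions contracting;
- $\|\tau\,\Phi^*F-V\|_{C^r}<\varepsilon$.

In particular, $\Phi(\mathcal M)$ attracts a neighborhood exponentially. For small $\varepsilon$, each hyperbolic attractor of $V$ appears as an attractor of $F$, up to topological equivalence. A class of equations is *universal* if every target is reproduced by one of its members in the interior of $\Delta$.

**Theorem 1.** *Fix a combination of the four processes, and allow any number of strategies and any constant rates.*

*(a) If the combination is contained in {spontaneous, avoidance} or in {imitative, avoidance}, every equation obeys a generalized $H$-theorem.*

*(b) Every other combination is universal. For imitation with spontaneous transitions, this remains true under the restriction $m_{ij}=m_{ji}$.*

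## 3 $H$-theorems without a balance condition

We first recall the standard argument for spontaneous transitions with avoidance. By Brouwer's theorem there is a stationary distribution $P^*$. The difference $P-P^*$ satisfies a linear master equation with the nonnegative rates $m_{ij}+a_{ij}(P_j+P_j^*)$. Consequently, $H=\sum_i|P_i-P_i^*|$ never increases.

Now consider imitation with avoidance. We may even admit *source-independent* spontaneous rates,

$$
m_{ij}=\mu_i\qquad\text{for all }j\ne i. \tag{2}
$$

In the interior of $\Delta$, equation (1) becomes $\dot P_i=P_ig_i(P)$, where

$$
g_i(P)=(BP)_i+\sum_{j\ne i}\Big(a_{ij}\frac{P_j^2}{P_i}-a_{ji}P_i\Big)+\frac{\mu_i}{P_i}-\sum_j\mu_j
$$

and $P\cdot g(P)=0$. For two interior distributions $P,R$, the coefficient of $a_{ij}$ in $(P-R)\cdot(g(P)-g(R))$ is

$$
(P_i-R_i)\Big(\frac{P_j^2}{P_i}-\frac{R_j^2}{R_i}\Big)-(P_j-R_j)^2=-\frac{(P_jR_i-P_iR_j)^2}{P_iR_i}.
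$$

The antisymmetric matrix $B$ drops out, so that

$$
(P-R)\cdot(g(P)-g(R))=-\sum_{i\ne j}a_{ij}\frac{(P_jR_i-P_iR_j)^2}{P_iR_i}-\sum_i\mu_i\frac{(P_i-R_i)^2}{P_iR_i}\le0. \tag{3}
$$

Thus, $g$ is a stable game in the sense of [13], and the usual entropy argument for such games applies. We give it in full, since $g$ is singular at the boundary.

If all $\mu_i$ are positive, a stationary distribution $P^*$ lies in the interior, and $g(P^*)=0$. Then (3) yields

$$
P^*\cdot g(P)\ge0\qquad\text{for all interior }P. \tag{4}
$$

For general rates, replace $\mu_i$ by $\mu_i+\eta$ and take a limit point of the corresponding $P^*$ as $\eta\to0$. It again satisfies (4). Put

$$
H(P)=\sum_iP_i^*\ln\frac{P_i^*}{P_i}.
$$

Along interior solutions, $\dot H=-P^*\cdot g(P)\le0$. By continuity, $H$ does not increase along boundary solutions either. This proves Theorem 1(a).

Suppose, in addition, that every strategy can be reached from every other by a chain of avoidance processes. All solutions are then positive for $t>0$, and (3) gives $\dot H<0$ unless $P=P^*$. Hence *all solutions converge to $P^*$*, however weak the avoidance and however strong the imitation may be.

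It is essential that avoidance is a *pair* interaction. For a flow proportional to $P_j^q$, the corresponding term in (3) is, to second order in $u_i=P_i/R_i-1$, a positive multiple of $-(u_i-u_j)(u_i-(q-1)u_j)$. This has a fixed sign only for $q=2$.

## 4 Arbitrary dynamics by pair interactions

### 4.1 Two perturbation rules

We use two standard results on invariant manifolds.

**(R1)** Reproduction of a target is preserved by smooth coordinate changes and by changes of the time unit. If $F_\eta\to F$ with all derivatives on compact sets, and $F$ reproduces a target, so does $F_\eta$ for small $\eta$. This is the persistence theorem for normally hyperbolic manifolds [12, 14].

**(R2)** Consider $KF_0+F_1$. Let $F_0$ vanish on a manifold $\mathcal N$, and let its transversal eigenvalues have negative real parts. The *reduced field* is the projection of $F_1$ onto $T\mathcal N$ along the stable eigenspace of $DF_0$. If it reproduces a target, so does $KF_0+F_1$ for large $K$. The threshold for $K$ is locally uniform in additional smooth parameters.

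Rule (R2) follows from Fenichel's theorem [15]. Over a compact part of $\mathcal N$, that theorem gives a locally invariant manifold of any prescribed finite smoothness. It attracts at a rate of order $K$, and the field on it tends to the reduced field. One then applies (R1) within this manifold.

For Theorem 1(b), it suffices to treat compromising processes alone, and imitation with spontaneous transitions. Fix a target and embed $\mathcal M$ in $(0,\infty)^n$. Extend $V$ to a neighborhood and add a large multiple of $-\nabla\operatorname{dist}(x,\mathcal M)^2$. By (R2), the resulting field $\widetilde V$ reproduces the target.

### 4.2 Evaluation of functions by fast variables

The following device is familiar from chemical computation [16]. Let $f_1,\dots,f_n$ be positive smooth functions near $\mathcal M$. In the coordinates $x_i/(1+x_i)$, extend them from a smaller neighborhood to positive smooth functions on $[0,1]^n$. Their Bernstein polynomials converge with all derivatives. These polynomials are built from the $x_i$ and positive constants by addition, multiplication and division.

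Since $uv=u/(1/v)$, the approximations can be evaluated by a finite sequence

$$
w_j=\alpha_j/\beta_j,\qquad j=1,\dots,k.
$$

Here, $\alpha_j$ and $\beta_j$ are nonzero affine functions with nonnegative coefficients. The function $\alpha_j$ depends on $x$ and the earlier $w$'s. By first copying the $x_i$, we arrange that $\beta_j$ depends only on the earlier $w$'s. Let $w_{j(i)}$ be the approximation of $f_i$.

For fixed $x$, these values are the stationary solution of

$$
\dot w_j=K(\alpha_j-w_j\beta_j). \tag{5}
$$

Its Jacobian matrix is triangular with negative diagonal entries, so (R2) applies.

### 4.3 Compromising processes

Take $f_i=\widetilde V_i+Cx_i$, with $C$ so large that $f_i>0$ near $\mathcal M$. Supplement (5) by

$$
\dot x_i=w_{j(i)}-Cx_i. \tag{6}
$$

By (R1) and (R2), this system reproduces the target for a sufficiently good approximation and large $K$. Fix these choices.

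Introduce one strategy for each variable $v$ of (5) and (6), with frequency $P_v=\zeta v$. Add three background strategies, denoted by $1,2,3$. Each term in the equation for $v$ has one of four forms, where $\gamma\ge0$ and $v'\ne v$:

| Term | Process | Rate |
|---|---|---|
| $\gamma$ | $1,2\to1,v$ | $9\zeta\gamma$ |
| $\gamma v'$ | $v',1\to v',v$ | $3\gamma$ |
| $-\gamma v$ | $1,v\to1,2$ | $3\gamma$ |
| $-\gamma v'v$ | $v',v\to v',1$ | $\gamma/\zeta$ |

Among the background strategies, let all six processes $i,j\to i,l$ have rate $\Lambda$. As $\zeta\to0$, the background equations tend to

$$
\dot P_1=\Lambda(2P_2P_3-P_1P_2-P_1P_3)
$$

and its cyclic permutations, with $P_1+P_2+P_3=1$. The uniform distribution is stationary and has the double eigenvalue $-\Lambda$. At this distribution, the other equations are exactly (5) and (6). Choose $\Lambda$ large by (R2), and then $\zeta$ small by (R1). The resulting equation reproduces the target and contains compromising processes only.

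### 4.4 Imitative processes with spontaneous transitions

Now take $f_i=\widetilde V_i/x_i+C>0$, and supplement (5) by

$$
\dot x_i=x_i(w_{j(i)}-C). \tag{7}
$$

Introduce one strategy for each variable, and a single background strategy $*$. Put

$$
P_v=\zeta s_vv,\qquad s_{x_i}=1,\qquad s_{w_j}=\eta^{2k+j},\qquad K=\eta^{-4k}.
$$

We write $j$ for the strategy belonging to $w_j$. The coefficients of the affine functions are denoted by $\alpha_{jv},\beta_{jv}$, and their constant terms by $\alpha_{j0},\beta_{j0}$. For the variables $v$ preceding $w_j$, set

$$
m_{jv}=m_{vj}=K\alpha_{jv}\frac{s_j}{s_v},\qquad B_{jv}=-\frac{K\beta_{jv}}{\zeta s_v}.
$$

Furthermore, set

$$
m_{j*}=m_{*j}=K\alpha_{j0}\zeta s_j,\qquad B_{x_i,j(i)}=\frac1{\zeta s_{j(i)}}.
$$

Let $B_{v*}$ equal the total spontaneous rate out of $v$, minus $C$ if $v=x_i$, and minus $K\beta_{j0}$ if $v=w_j$. Complete $B$ antisymmetrically and put all other rates equal to zero.

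For fixed $\eta$ and $\zeta\to0$, we have $P_*\to1$. The interactions with $*$ then compensate the spontaneous losses, and all terms of (5) and (7) appear. There are four kinds of additional terms.

1. Spontaneous returns from $w_j$ to $x_i$ have coefficients of order $Ks_j^2=\eta^{2j}$.
2. Spontaneous returns from $w_j$ to an earlier $w_l$ have order $K\eta^{2(j-l)}$.
3. The imitative effect of $w_j$ on an earlier $w_l$ has order $K\eta^{j-l}$.
4. The imitative effect of $x_i$ on $w_j$, for $j=j(i)$, has order $1/s_j=K\eta^{2k-j}$.

The limiting equations are therefore

$$
\dot x_i=x_i(w_{j(i)}-C)+O(\eta),\qquad \dot w_j=K\,[\alpha_j-w_j\beta_j+O(\eta)],
$$

where the remainders are polynomials in $x,w,\eta$. By (R2), with $\eta$ as an additional parameter, they reproduce the target for small $\eta$. By (R1), so does (1) for small $\zeta$. This completes the proof of Theorem 1. ∎

## 5 The game dynamical equations

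The game dynamical equations are

$$
\dot P_i=P_i\big[(AP)_i-P\cdot AP\big]+\sum_{j\ne i}(m_{ij}P_j-m_{ji}P_i). \tag{8}
$$

We require the payoff matrix $A$ to be symmetric. In contrast to section 4, the spontaneous rates are now *prescribed*. They are called *source-dependent* if they are not of the form (2). A strategy $j\ne i$ is a *source* of $i$ if $m_{ij}>0$.

**Theorem 2.** *For every target there is a number $S_0$ with the following property. Let $(m_{ij})$ be any source-dependent rates for which at least $S_0$ strategies have a source. Then, for some symmetric matrix $A$, equation (8) reproduces the target in the interior of $\Delta$.*

For example, one may take the uniform rates $m_{ij}=W>0$ of [1] for sufficiently many strategies, and alter a single rate by an arbitrarily small amount.

We use the Shahshahani metric $G=\sum_i(dP_i)^2/P_i$, as in [9, 10]. In the interior of $\Delta$, equation (8) is equivalent to

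$$
G(\dot P,\cdot)=\omega,\qquad \omega=dQ+\sum_i\lambda_i\,d\ln P_i, \tag{9}
$$

with

$$
\lambda_i(P)=\sum_{j\ne i}m_{ij}P_j,\qquad Q(P)=\tfrac12P\cdot AP-\sum_{i\ne j}m_{ji}P_i.
$$

Since $\sum_iP_i=1$, every polynomial $Q$ of degree at most two arises from a symmetric $A$.

For the rates (2), $\omega$ is the differential of $Q+\sum_i\mu_i(\ln P_i-P_i)$. This is Hofbauer's Lyapunov function [9]. It excludes periodic orbits, also on invariant faces, so source dependence is necessary in Theorem 2.

**Lemma 1.** *Let $L$ be an affine subspace of $\{\sum_iP_i=1\}$ meeting the interior of $\Delta$, and let $Q$ have degree at most two. Define a field $X$ on the positive part of $L$ by $G|_L(X,\cdot)=\omega|_L$. If $X$ reproduces a target, so does (8) for some symmetric $A$.*

*Proof.* Replace $Q$ by $Q-K\operatorname{dist}(P,L)^2$, using the Euclidean distance. The additional field vanishes on $L$. Its linearization there is $G$-selfadjoint and negative semidefinite, with kernel $TL$. The reduced field is thus the $G$-orthogonal projection onto $TL$, which is $X$. Apply (R2). ∎

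### 5.1 Gradient systems with one feedback

Rates that barely violate (2) add only one feedback to a gradient system. We first show that one feedback is enough. A related effect of a single nonlocal term in parabolic equations was found by Fiedler and Poláčik [17].

**Lemma 2.** *Every target is reproduced by an equation on some $\mathbb R^D$ of the form*

$$
\dot z=\nabla U(z)+(c\cdot z)\,e,\qquad U=U_2+\sum_{\ell\in\mathcal L_3}\ell^3-\sum_{\ell\in\mathcal L_4}\ell^4. \tag{10}
$$

*Here, $c,e$ are constant vectors, $U_2$ has degree at most two, and $\mathcal L_3,\mathcal L_4$ are finite lists of linear forms.*

*Proof.* Put $n=2\dim\mathcal M+1$. By Takens' theorem [18, Theorem 3], the map

$$
Y=(\varphi,V\varphi,\dots,V^{n-1}\varphi):\mathcal M\to\mathbb R^n
$$

is an embedding for generic pairs of a smooth vector field $V$ and a smooth function $\varphi$. After an arbitrarily small change of $V$, and a corresponding decrease of $\varepsilon$, we may assume this.

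Along solutions, $\dot Y_j=Y_{j+1}$ for $j<n$. Let $\Gamma$ be the companion matrix with eigenvalues $-1,\dots,-n$. Then $\dot Y-\Gamma Y$ is always parallel to the last coordinate axis. In coordinates $y$ that diagonalize $\Gamma$, the motion on the embedded manifold therefore has the form

$$
\dot y=\nabla\Psi(y)+h(y)\,e_0, \tag{11}
$$

with a quadratic function $\Psi$, a smooth scalar function $h$, and a constant vector $e_0$.

Extend $h$ to a neighborhood, and subtract from $\Psi$ a large multiple of the squared distance to the manifold. By (R2), equation (11) now reproduces the target. By (R1), we may replace $\Psi$ and $h$ by polynomials.

Since $4uv=(u+v)^2-(u-v)^2$, there are iterated squares

$$
q_j=\ell_j(y,q_1,\dots,q_{j-1})^2,
$$

with linear forms $\ell_j$, such that $\Psi=\widehat\Psi(y,q)$ and $h=\widehat h(y,q)$ for affine functions $\widehat\Psi,\widehat h$. For $z=(y,w)$, consider

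$$
\dot z=\nabla\Big[\widehat\Psi(y,w/\theta)-K\sum_j\big(w_j-\theta\,\ell_j(y,w/\theta)^2\big)^2\Big]+\widehat h(y,w/\theta)\,(e_0,0). \tag{12}
$$

The sum of squares vanishes exactly on the graph $w=\theta q(y)$, and its Hessian is transversally positive definite. The reduced field is dual to $d\Psi+h\,e_0\cdot dy$ in the metric $|dy|^2+\theta^2|dq|^2$. It tends to (11) as $\theta\to0$. Hence (12) reproduces the target for small $\theta$ and then large $K$.

Finally, (12) has the form (10). Its quartic terms are negative fourth powers of linear forms, and every cubic form is a sum of cubes. The constant term of $\widehat h$ contributes a gradient, which is absorbed in $U_2$. ∎

### 5.2 Proof of Theorem 2

Fix an equation (10) that reproduces the target, and put

$$
n_0=1+D+3|\mathcal L_3|+3|\mathcal L_4|,\qquad S_0=4(n_0+2).
$$

The construction uses the fact that $d\ln P_i$ does not change when $P_i$ is multiplied by a constant. A rare strategy can therefore contribute to $\omega$ while hardly affecting the metric or the inflows $\lambda_j$.

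*Choice of the rare strategies.* We claim that there are a set $\mathcal R$ of $n_0$ strategies, an element $i_0\in\mathcal R$, and two strategies $j_1,j_2\notin\mathcal R$ with the following properties:

- every $i\in\mathcal R$ has a source outside $\mathcal R$;
- the numbers $\kappa_i=m_{ij_1}-m_{ij_2}$ satisfy $\kappa_{i_0}\ne0$.

Mark each strategy independently with probability $1/2$. A strategy that has a source is marked and has an unmarked source with probability at least $1/4$. Hence there is a set $\mathcal R_0$ of at least $n_0+2$ strategies, each with a source outside $\mathcal R_0$.

Suppose that the row $(m_{i_0j})_{j\ne i_0}$ is nonconstant for some $i_0\in\mathcal R_0$. Choose $j_1,j_2$ with different entries, and take $\mathcal R\subset\mathcal R_0\setminus\{j_1,j_2\}$ containing $i_0$.

Otherwise, all rows belonging to $\mathcal R_0$ are constant and positive. By source dependence, there are distinct $i_0,j_1,j_2$ with $\kappa_{i_0}\ne0$. Let $\mathcal R$ consist of $i_0$ and $n_0-1$ elements of $\mathcal R_0\setminus\{j_1,j_2\}$. Each of its members has $j_1$ or $j_2$ as a source. This proves the claim.

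*Choice of the affine subspace.* Label $D$ members of $\mathcal R\setminus\{i_0\}$ by $1,\dots,D$. Divide the remaining ones into triples, one for each form in $\mathcal L_3$ and $\mathcal L_4$. For $i\in\mathcal R$, put

$$
P_i(z)=s_i\,(1+b_i(z)),
$$

with the following constants $s_i$ and linear forms $b_i$:

| Strategy $i$ | $s_i$ | $b_i(z)$ |
|---|---|---|
| $1,\dots,D$ | $\eta^{10}$ | $\eta^9z_i$ |
| $i_0$ | $\eta^{30}$ | $\eta^9\big(e\cdot z-\sum_{l=1}^D\kappa_lz_l\big)/\kappa_{i_0}$ |
| in the triple for $\ell\in\mathcal L_3$ | $\eta^{30}$ | $\eta^8\gamma_i\,\ell(z)$ |
| in the triple for $\ell\in\mathcal L_4$ | $\eta^{30}$ | $\eta^6\gamma_i\,\ell(z)$ |

With $\bar p=1/(S-n_0)$, let

$$
P_{j_1}=\bar p+\eta^{15}c\cdot z-\sum_{i\in\mathcal R}P_i,\qquad P_{j_2}=\bar p-\eta^{15}c\cdot z,
$$

and let all remaining frequencies equal $\bar p$. This is an injective affine parametrization of a subspace $L$ of $\{\sum_iP_i=1\}$. It maps any fixed bounded set into the interior of $\Delta$ when $\eta$ is small.

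The numbers $\lambda_i^0=\lambda_i(P(0))$ do not depend on the $\gamma_i$. For $i\in\mathcal R$, they have positive limits as $\eta\to0$, because $i$ has a source outside $\mathcal R$. On each triple we require

$$
\sum\kappa_i\gamma_i=0\quad\text{and}\quad
\begin{cases}
\sum\lambda_i^0\gamma_i^3=3&\text{for }\ell\in\mathcal L_3,\\[2pt]
\sum\lambda_i^0\gamma_i^3=0,\quad\sum\lambda_i^0\gamma_i^4=4&\text{for }\ell\in\mathcal L_4.
\end{cases} \tag{13}
$$

These conditions have solutions that remain bounded as $\eta\to0$. Indeed, the first condition holds on a plane through the origin. A diagonal cubic form in three variables with nonzero coefficients is irreducible, so it does not vanish on a whole plane. For $\mathcal L_3$, fix a direction in the plane on which the limiting cubic is nonzero, and scale it. For $\mathcal L_4$, the cubic is odd and hence has a nontrivial zero in the plane. Scale this zero to satisfy the last condition, which also bounds it.

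*Expansion of the restricted equation.* All following remainders hold with all derivatives on bounded sets of $z$. Their constants may depend on the prescribed rates.

The strategies $1,\dots,D$ dominate the metric:

$$
G|_L=\eta^{28}\big(|dz|^2+O(\eta^2)\big). \tag{14}
$$

Expanding the logarithms and using (13), we obtain

$$
\sum_i\lambda_i^0\ln P_i=Q_\eta(z)+\eta^{24}(U-U_2)+O(\eta^{27}), \tag{15}
$$

where $Q_\eta$ is a polynomial of degree at most two. For $i\in\mathcal R$,

$$
\lambda_i-\lambda_i^0=\eta^{15}\kappa_i\,c\cdot z+O(\eta^{19}),\qquad d\ln P_i=O(\eta^6).
$$

The first condition in (13) and the choice of $b_{i_0}$ give

$$
\sum_{i\in\mathcal R}\kappa_i\,d\ln P_i=\eta^9e\cdot dz+O(\eta^{12}).
$$

For $i=j_1,j_2$, both $\lambda_i-\lambda_i^0$ and $d\ln P_i$ are $O(\eta^{15})$. The remaining frequencies are constant. Consequently,

$$
\sum_i(\lambda_i-\lambda_i^0)\,d\ln P_i=\eta^{24}(c\cdot z)\,e\cdot dz+O(\eta^{25}). \tag{16}
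$$

Choose $Q$ so that $Q|_L=\eta^{24}U_2-Q_\eta$. By (9), (15) and (16),

$$
\omega|_L=\eta^{24}\big[dU+(c\cdot z)\,e\cdot dz+O(\eta)\big].
$$

Together with (14), this shows that $\eta^4X$ tends to the field (10). By (R1), $X$ reproduces the target for small $\eta$. Lemma 1 completes the proof. ∎

### 5.3 Chaotic behavior with four strategies

A *horseshoe* shall mean a compact hyperbolic invariant set on which the flow is equivalent to a suspension of the full shift on two symbols. It has positive topological entropy and persists under $C^1$-small perturbations.

**Theorem 3.** *Let the rates $m_{ij}\ge0$ be given. There is a symmetric $A$ for which (8) has a horseshoe if and only if $S\ge4$ and the rates are source-dependent.*

The proof uses the Michelson equation

$$
Y'''+Y'+\tfrac12Y^2=c_0^2. \tag{17}
$$

Wilczak [19] proved, with interval arithmetic, that (17) has a homoclinic orbit to an equilibrium for certain $c_0>0$. The equilibria have one real eigenvalue $\rho\ne0$ and a complex pair with real part $-\rho/2$. By Shilnikov's theorem [20], a homoclinic orbit to such a saddle-focus implies a horseshoe. Fix such a $c_0$. The rescaling of a nilpotent equilibrium to (17) is a known method [21]. We have to show that symmetric payoffs alone provide the required equilibrium and its perturbations.

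*Proof.* Planar flows and flows without periodic orbits have no horseshoes, so both conditions are necessary.

For sufficiency, number the strategies so that $m_{12}\ne m_{13}$. Let $L$ be the three-dimensional subspace obtained by fixing $P_i=1/S$ for $i>4$. Write

$$
\omega=dQ+\sum_ih_i\,dP_i,\qquad h_i=\lambda_i/P_i.
$$

For tangent vectors $v,f$ of $L$, define

$$
T(v,f)=\sum_if_i\,\partial_v^2h_i=-2\sum_i\frac{f_iv_i}{P_i}\,\partial_vh_i.
$$

Neither $T$ nor $d\omega$ depends on $Q$.

Let $P_1=p$ tend to zero in $L$, with the other frequencies bounded below. Denote the unit vectors by $e_i$. Then

$$
d\omega(e_2-e_3,\;e_1-e_2)=\frac{m_{12}-m_{13}}p+O(1).
$$

The vectors $v=e_1-e_2$ and $f=pe_1+P_2e_2-(p+P_2)e_3$ are $G$-orthogonal, and

$$
T(v,f)=-2(\partial_vh_1-\partial_vh_2)=\frac{2\lambda_1}{p^2}+O(1/p).
$$

Here, $\lambda_1\ge m_{12}P_2+m_{13}P_3$ is bounded away from zero. Both expressions are therefore nonzero at a point with small $p$. Fix this point.

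Complete the directions of $v$ and $f$ to a $G$-orthonormal basis, and rotate it slightly if necessary. We obtain a basis $v_1,v_2,v_3$ with

$$
T(v_1,v_3)\ne0,\qquad d\omega(v_1,v_2)\ne0,\qquad d\omega(v_2,v_3)\ne0.
$$

Let $u$ be the corresponding coordinates, centered at the chosen point. Choose the linear part of $Q$ so that $\omega(0)=0$. Choose its Hessian so that $J=D\omega(0)$ is strictly upper triangular. Then $J_{kl}=-d\omega(v_k,v_l)$ for $k<l$, and hence $J_{12}J_{23}\ne0$.

The field $X$ of Lemma 1 has the linear part $J$. Since the first column of $J$ vanishes, the variation of $G$ does not affect the coefficient of $u_1^2$ in $X_3$. This coefficient equals $T(v_1,v_3)/2$.

Changing the Hessian adds an arbitrary symmetric matrix $\Sigma$ to $J$. The functionals $\operatorname{tr}\Sigma$, $\operatorname{tr}J\Sigma$ and $\operatorname{tr}J^2\Sigma$ are independent, as is seen by varying $\Sigma_{11}$, $\Sigma_{12}$ and $\Sigma_{13}$. By the implicit function theorem, there are thus matrices $J_\eta=J+\Sigma_\eta$, with $\Sigma_\eta=O(\eta^2)$, whose characteristic polynomial is $s^3+\eta^2s$.

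Use this Hessian and the coordinates

$$
y_k=\gamma\,(J_\eta^{k-1}u)_1,\qquad k=1,2,3,\qquad \gamma=-J_{12}J_{23}\,T(v_1,v_3).
$$

The linear part of $X$ becomes $(y_2,y_3,-\eta^2y_2)$. The coefficient of $y_1^2$ in its third component tends to $-1/2$. Finally, add a linear function to $Q$ so that the field at the origin is $(0,0,\eta^6c_0^2)$. Apart from this constant, the field changes by $O(\eta^6|y|)$.

In the variables $Y_k=y_k/\eta^{k+2}$ and the time $\eta t$, we obtain

$$
Y_1'=Y_2+O(\eta),\qquad Y_2'=Y_3+O(\eta),\qquad Y_3'=c_0^2-Y_2-\tfrac12Y_1^2+O(\eta),
$$

with all derivatives on bounded sets. The limit is (17), so $X$ has a horseshoe for small $\eta$.

For $S=4$, this is the assertion. For $S>4$, apply the construction of Lemma 1. By Fenichel's theorem, the horseshoe persists on an attracting slow manifold of (8). ∎

## 6 Summary and Conclusions

For constant rates, every combination of the four behavioral processes either always obeys a generalized $H$-theorem or is universal. Imitation and avoidance cannot produce competing stable conventions or attracting cycles. Imitation and spontaneous transitions can approximate any smooth dynamics on a compact manifold, and so can compromising processes alone.

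For the game dynamical equations with symmetric payoffs, the dividing line is the source independence of the spontaneous rates. Any violation of it permits a horseshoe from four strategies on. It permits any given target once sufficiently many strategies can arise spontaneously.

These results concern the deterministic equations. The constructed manifolds are only shown to attract locally, and the rates or payoffs span many orders of magnitude, so nothing is claimed about typical parameters. In the universal cases, however, a qualitative prediction requires information about the rates and payoffs beyond the kinds of interaction and their symmetry.
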